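# Finite Range Rational Kernels and Two-Variable Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the expressive power of rational kernels with finite range. A family of languages is linearly separable by one such kernel if and only if a single rational function reduces all of its members to languages definable in first-order logic with two variables. For every morphism onto a finite monoid, we construct a binary-valued transducer that separates exactly the associated unambiguous polynomial closure. Two-variable logic is a special case. We also study how far transducers can be disambiguated. Substring features admit no finite range weighting, even with negative weights. On the other hand, every feature of a weighted transducer takes finitely many values if and only if the transducer factors into a double-tape unambiguous one followed by one with finite preimages. This extends Schützenberger's finite image theorem to two tapes. Over the rationals the condition is decidable and the factorization computable, although finite range itself is undecidable.

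## 1 Motivation

Kontorovich, Cortes, and Mohri proved that the subsequence kernel separates exactly the piecewise-testable languages [8]. In later work [4], they singled out the rational kernels $T\circ T^{-1}$ whose transducer $T$ takes finitely many values. These *finite range* kernels guarantee a positive margin, and the languages they separate are Boolean combinations of level sets of their features.

That description applies once the transducer is given. To design a kernel, one needs to go in the other direction: *for which families of languages does a finite range rational kernel exist?* Every regular language has such a kernel of its own. The difficulty is to serve infinitely many languages with one transducer, whose weights may be negative and may cancel.

We answer this question. A kernel exists if and only if the family lies in the unambiguous polynomial closure of the languages recognized by one finite monoid morphism. Moreover, each such closure is exactly the class separated by some unambiguous transducer. In particular, two-variable logic has an exact kernel, as the piecewise-testable languages do. We prove that this kernel is universal: after a fixed finite-state preprocessing of the input, it separates everything that a given finite range rational kernel separates.

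To build finite range kernels, [4] proposes *double-tape disambiguation*, which keeps one path for each input-output pair. In the version of [4] that we follow, Theorem 5 asserts that this is always possible. That is too strong, since inherently ambiguous rational relations exist [13]. We show that the substring transducer of [4, Fig. 2] cannot even be replaced by a finite range transducer with the same support. We then prove that disambiguation *up to a rational change of features* is possible exactly when each feature takes finitely many values. An algorithm tests this condition and carries out the disambiguation.

The closest earlier results concern one tape. Schützenberger showed that a rational series with finitely many values is a linear combination of indicators of regular languages [14, 2]. The algorithms of Jacob [7] and of Mandel and Simon [9] decide that property. Almeida, Margolis, Steinberg, and Volkov related finite matrix monoids to unambiguous products [1]. These results handle one feature at a time, whereas ours handle all features of a transducer with one finite construction. For two tapes, Harju and Karhumäki proved that equivalence with multiplicities is decidable [6]. To our knowledge, the characterization, the test, and the factorization below are new.

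Section 2 fixes notation and recalls the algebra we need. Section 3 characterizes the separable families, and Section 4 discusses margins. Section 5 presents the algorithm and derives the universality of two-variable logic.

## 2 Preliminaries

This section collects definitions and known results. Weights lie in $\mathbb K=\mathbb Q$ or $\mathbb R$. All statements about algorithms assume $\mathbb K=\mathbb Q$.

### 2.1 Weighted Transducers

Our transducers have no cycle labeled $(\epsilon,\epsilon)$. A transducer $T$ from $\Sigma^*$ to $\Delta^*$ assigns to $(x,z)$ the total weight $T(x,z)$ of the accepting paths with that label. Its *features* are the functions $T(\cdot,z)$. It has *finite images* if each $x$ has finitely many $z$ with $T(x,z)\neq0$. *Finite preimages* are defined symmetrically. Composition is given by $(U\circ S)(x,z)=\sum_yU(x,y)S(y,z)$.

**Definition 1.** *A transducer has* finite range *if it takes finitely many values. It is* featurewise finite *if each of its features takes finitely many values. It is* (double-tape) unambiguous *if all its weights are 1 and each pair labels at most one accepting path.*

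Unambiguous transducers have finite range, and finite range transducers are featurewise finite.

A transducer with finite images defines the kernel $K=T\circ T^{-1}$. A language $L$ is *linearly separable* by $T$, or by $K$, if
$$L=\Big\{x:\sum_z w_z\,T(x,z)+b>0\Big\}\tag{1}$$
for some $b$ and some finitely supported $w$. This is the finite linear separability of [8] and [4, Section 4]. Every kernel expansion $\sum_i\alpha_iK(x_i,x)+b$ has this form. We return to such expansions in Section 4.

Let $\hat R$ be the ring of formal series over $\Delta^*$ with coefficients in $\mathbb K$, and $R$ the subring of rational series. A weighted transducer is effectively equivalent to a *representation* $(\alpha,\mu,\beta)$ [13]. This consists of a row $\alpha$ and a column $\beta$ over $R$ and a morphism $\mu:\Sigma^*\to R^{n\times n}$ such that
$$\sum_zT(x,z)\,z=\alpha\mu(x)\beta .$$

Each series is uniquely written $s=\bar s+\sum_{b\in\Delta}s_b\,b$, where $\bar s$ is its *constant term* and the $s_b$ are its *right quotients*. We write $s\equiv_kt$ if $s$ and $t$ agree on all strings of length less than $k$. This is a ring congruence. The notation extends to matrices entrywise.

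We use two standard facts [2]. The iterated right quotients of a rational series span a computable finite-dimensional space. A square matrix over $R$ with invertible constant term has an inverse over $R$.

### 2.2 Unambiguous Products

A product $L_0a_1L_1\cdots a_rL_r$, with $a_i\in\Sigma$, is *unambiguous* if each of its strings factors along it in only one way. Let $\varphi:\Sigma^*\to M$ be a morphism onto a finite monoid. The *unambiguous polynomial closure* $\mathrm{UPol}(\varphi)$ is the least class that contains the languages recognized by $\varphi$ and is closed under disjoint union and unambiguous product.

**Definition 2.** *A morphism $\psi:\Sigma^*\to N$ onto a finite monoid is an* LI-extension *of $\varphi$ if $\varphi=\pi\psi$ for a morphism $\pi:N\to M$ such that $ese=e$ whenever $e\in N$ is idempotent and $\pi(s)=\pi(e)$.*

Let $\mathrm{FO}^2$ be the class of languages definable in first-order logic with two variables, letter predicates, and the order of positions. Let $\mathrm{alph}$ be the morphism sending a string to its set of letters.

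**Theorem 1 ([11, 12, 15, 16]).**

1. *$\mathrm{UPol}(\varphi)$ is a Boolean algebra. Its members are the languages recognized by LI-extensions of $\varphi$.*
2. *$\mathrm{FO}^2=\mathrm{UPol}(\mathrm{alph})$. This class contains every unambiguous product $B_0^*a_1B_1^*\cdots a_rB_r^*$ with $B_i\subseteq\Sigma$.*

Recall that $m\le_{\mathcal J}m'$ means $m\in Mm'M$, and that the classes of this preorder are the $\mathcal J$-classes. Finite monoids are *stable*: if $m,m'$ are in the same $\mathcal J$-class and $m\in m'M$, then $m'\in mM$, and symmetrically. The following property is standard, and we prove it in the form we need.

**Lemma 1.** *Let $\psi:\Sigma^*\to N$ be an LI-extension of $\varphi$, and $J$ a $\mathcal J$-class of $M$. Let $p$ and $q$ each be a product of at least $|N|$ elements of $\pi^{-1}(J)$. If $\pi(s)=\pi(s')$ and $\pi(psq)\in J$, then $psq=ps'q$. If $1\in J$, the same holds for $p=q=1$.*

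*Proof.* Write $p=p_1\cdots p_r$. Two prefix products coincide, say those of lengths $i<j$. If $e$ is the idempotent power of $p_{i+1}\cdots p_j$, then $p=p'ep''$ for some $p',p''$. Similarly $q=q'fq''$. When $p=q=1$, take all these elements to be 1.

Put $t=ep''sq'f$ and $t'=ep''s'q'f$. It suffices to show that $t=t'$. The elements $\pi(e)$, $\pi(f)$, and $\pi(t)=\pi(t')$ each lie between two elements of $J$, hence in $J$. By stability there are $g,g'$ with $\pi(tg)=\pi(e)$ and $\pi(g't)=\pi(f)$. Then $\pi(fgt')=\pi(g'tgt)=\pi(f)$. Definition 2 gives $tge=e$ and $fgt'=f$. Therefore $t=tfgt'=tget'=t'$. □

## 3 Languages Separated by Finite Range Kernels

This section associates a finite monoid to each featurewise finite transducer, and an unambiguous transducer to each finite monoid. The first step is to remove cancellation from the representation.

### 3.1 Reduced Representations

For $A\in R^{p\times n}$, let $\ker A=\{c\in\hat R^n:Ac=0\}$, and let $\overline{\ker A}\subseteq\mathbb K^n$ be its space of constant terms. The next lemma is an effective form of Cohn's inverse weak algorithm [3].

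**Lemma 2.**

1. *If the columns of $C$ lie in $\ker A$ and their constant terms form a basis of $\overline{\ker A}$, then $\ker A$ consists of the vectors $Cy$ with $y$ over $\hat R$.*
2. *Such a matrix $C$ can be chosen over $R$, and computed.*
3. *If $\ker A=0$, there is a $d$ such that, for all $k$ and $c$, $Ac\equiv_{k+d}0$ implies $c\equiv_k0$.*

*Proof.* Given $c\in\ker A$, choose a scalar vector $t$ such that $c-Ct$ has constant term zero. Write $c-Ct=\sum_bc'_bb$. Then $\sum_b(Ac'_b)b=0$, so each $c'_b$ lies in $\ker A$. Repeating this step produces the coefficients of a vector $y$ with $c=Cy$. This proves the first assertion.

Let $W$ be the $\mathbb K$-span of the columns of $A$ and their iterated right quotients, and let $d=\dim W$. Define $W_i=\{w\in W:w\equiv_iAc\text{ for some }c\in\hat R^n\}$. Since $Ac=A\bar c+\sum_b(Ac_b)b$, we have $W_0=W$ and
$$W_{i+1}=\Big\{w\in W:\ w-At\in\sum_bW_i\,b\ \text{ for some }t\in\mathbb K^n\Big\}.$$
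This decreasing chain is therefore computable, and $W_{d+1}=W_d$.

Let the columns of $B$ form a basis of $W_d$. Then $B=AH+BG$, where $H$ is scalar and the entries of $G$ are linear combinations of letters. Thus $B=AH(1-G)^{-1}$. Every element of $W_d$ is therefore $Ac$ for a computable rational $c$.

Now let $\mathcal V=\{t\in\mathbb K^n:At\in\sum_bW_d\,b\}$. If $t\in\mathcal V$, write $At=\sum_b(Ac_b)b$ with rational $c_b$. Then $t-\sum_bc_bb$ is a rational element of $\ker A$ with constant term $t$. Conversely, $Ac\equiv_{d+1}0$ implies $A\bar c\equiv_{d+1}-\sum_b(Ac_b)b$, so $\bar c\in\mathcal V$. Hence $\overline{\ker A}=\mathcal V$, which proves the second assertion.

Finally, suppose $\mathcal V=0$ and $Ac\equiv_{k+d}0$ with $k\ge1$. Then $\bar c=0$, and so $Ac_b\equiv_{k-1+d}0$ for every $b$. The third assertion follows by induction on $k$. □

We can now imitate Schützenberger's reduction of weighted automata [14]. For a representation of dimension $n$, let $A$ be the matrix with rows $\alpha\mu(u)$, $|u|<n$. Let $A'$ be the matrix with columns $\mu(v)\beta$, $|v|<n$. Call the representation *reduced* if there is a $d$ such that
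$$AXA'\equiv_{k+d}0\ \Longrightarrow\ X\equiv_k0\qquad\text{for all }k\text{ and all }X\in\hat R^{n\times n}.\tag{2}$$

**Lemma 3.** *Every weighted transducer has a reduced representation, and one can be computed.*

*Proof.* Let $N_j=\{c\in\hat R^n:\alpha\mu(u)c=0\text{ for all }|u|<j\}$. Then
$$N_{j+1}=\{c:\alpha c=0\text{ and }\mu(a)c\in N_j\text{ for all }a\in\Sigma\}.$$
By Lemma 2(1), two consecutive members of this decreasing chain are equal as soon as their spaces of constant terms are equal. Hence $N_{n+1}=N_n=\ker A$. So $\ker A$ is annihilated by $\alpha$ and invariant under each $\mu(a)$.

Suppose $\ker A\neq0$. Take a rational $C$ from Lemma 2, and complete it with scalar columns to an invertible matrix $P$. Then
$$\alpha P=(0\ \ \alpha'),\qquad P^{-1}\mu(a)P=\begin{pmatrix}*&*\\0&\mu'(a)\end{pmatrix},\qquad P^{-1}\beta=\begin{pmatrix}*\\ \beta'\end{pmatrix},$$
and $(\alpha',\mu',\beta')$ is a smaller representation of $T$. The symmetric step applies if a nonzero row annihilates $A'$. Eventually neither step applies. Then Lemma 2(3) and its mirror image give (2). □

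The proof also shows that a representation of dimension $n$ defines the zero transducer if $\alpha\mu(u)\beta=0$ for all $|u|<n$. This recovers the two-tape case of [6].

### 3.2 The Monoid of a Transducer

Fix a reduced representation of $T$. For $k\ge1$, let $\mu_k(x)$ be the class of $\mu(x)$ modulo $\equiv_k$, and let $M_k=\mu_k(\Sigma^*)$.

**Lemma 4.** *$T$ is featurewise finite if and only if every $M_k$ is finite. In that case every $\mu_k$ is an LI-extension of $\mu_1$.*

*Proof.* The value $T(x,z)$ is determined by $\mu_{|z|+1}(x)$. Conversely, by (2), $\mu_k(x)$ is determined by the finitely many values $T(uxv,z)$ with $|u|,|v|<n$ and $|z|<k+d$. This proves the equivalence.

The second assertion is an instance of [1, Lemma 3.1]. For a direct proof, let $e,s\in M_k$ have the same constant term, with $e$ idempotent. Put $X=ese-e$. Then $X^k=0$ and $eX=Xe=X$, so
$$(ese)^j=e+\sum_{i=1}^{k-1}\binom ji X^i\qquad(j\ge1).$$
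The right side is a polynomial in $j$ taking finitely many values, so it is constant. Comparing $j=0$ and $j=1$ gives $X=0$. □

**Theorem 2.** *If $T$ is featurewise finite, every finite Boolean combination of level sets of its features belongs to $\mathrm{UPol}(\mu_1)$. In particular, so does every language linearly separable by $T$.*

*Proof.* Such a language is recognized by some $\mu_k$. Apply Lemma 4 and Theorem 1. □

**Corollary 1.** *Let $|\Sigma|\ge2$. No featurewise finite transducer separates all the languages $\Sigma^*u\Sigma^*$. Nor is there one such that, for all nonempty $u$, $T(x,u)\ne0$ exactly when $u$ is a substring of $x$.*

*Proof.* By Theorem 2, it suffices to find, for each $\varphi$, a string $u$ with $\Sigma^*u\Sigma^*\notin\mathrm{UPol}(\varphi)$. Choose a nonempty $w$ such that $e=\varphi(w)$ is an idempotent of the minimal ideal of $M$. The powers of $w$ have at most $|w|$ substrings of each length, so some $u$ occurs in none of them.

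Since $eMe$ is a group, some positive power $v$ of $wuw$ has $\varphi(v)=e$. Given an LI-extension $\psi$, choose $i\geq 1$ with $\psi(w^i)$ idempotent. Then $\psi(w^ivw^i)=\psi(w^i)$. Only the first of these strings contains $u$, so $\psi$ does not recognize $\Sigma^*u\Sigma^*$. □

### 3.3 The Transducer of a Monoid

**Theorem 3.** *For every morphism $\varphi$ onto a finite monoid, one can construct an unambiguous transducer $U_\varphi$ with finite images whose linearly separable languages are exactly those of $\mathrm{UPol}(\varphi)$. In particular, $U_{\mathrm{alph}}$ separates exactly $\mathrm{FO}^2$.*

The proof uses left and right deterministic products, as in [15, 12]. The additional point is that one *regular* set of such products suffices for the whole class.

*Proof.* A *pattern* is a string $z=m_0a_1m_1\cdots a_rm_r$ with $m_i\in M$ and $a_i\in\Sigma$. It denotes the product
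$$L(z)=\varphi^{-1}(m_0)\,a_1\cdots a_r\,\varphi^{-1}(m_r).$$
The *value* of a string over $M\cup\Sigma$ is its product in $M$, where a letter $a$ stands for $\varphi(a)$.

We define a regular set of patterns $Z_J$ for each $\mathcal J$-class $J$, from the top down. Let $Z_{>J}$ be the union of these sets over the classes strictly above $J$. Then $Z_J$ consists of the patterns with value in $J$ of the form
$$z_1a_1\cdots z_ia_i\ \,y\ \,b_jz'_j\cdots b_1z'_1\qquad(i,j\ge0),\tag{3}$$
where $z_l,z'_l\in Z_{>J}$, each $z_la_l$ and each $b_lz'_l$ has value in $J$, and $y\in Z_{>J}\cup J$. Let $Z=\bigcup_JZ_J$.

Every $L(z)$ with $z\in Z$ is an unambiguous product. Indeed, in any factorization of $x$ along (3), the part matched by $z_1a_1$ is the shortest prefix of $x$ with value in $J$. The subsequent left blocks, and symmetrically the right blocks, are determined in the same way. Induction applies inside the blocks and to $y$.

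Let $U_\varphi$ follow a deterministic automaton for $Z$ on its output. To emit a letter, it reads that letter. To emit $m$, it reads a string of value $m$, tracking the value deterministically. Accepting paths labeled $(x,z)$ correspond to factorizations of $x$ along $z\in Z$, so $U_\varphi$ is unambiguous. It has finite images because $|z|\le2|x|+1$.

Each $L(z)$ with $z\in Z$ lies in $\mathrm{UPol}(\varphi)$. A language separable by $U_\varphi$ is a finite Boolean combination of these, so it lies there too.

For the converse, fix an LI-extension $\psi:\Sigma^*\to N$. We claim that every $x$ with value in $J$ lies in some $L(z)$ on which $\psi$ is constant, where $z\in Z_J$ has length bounded independently of $x$. If $1\in J$, take $z=\varphi(x)$ and apply Lemma 1.

Otherwise, remove from $x$ its shortest prefix with value in $J$. Repeat while the remainder has value in $J$, up to $|N|$ removals in all. Then remove suffixes in the same way. A removed prefix is a string with value strictly above $J$ followed by a letter, and symmetrically for suffixes. Replace these strings by the patterns given by induction. There are two cases.

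- The remainder has value strictly above $J$. Replace it by its pattern as well. Then $\psi$ is constant on each factor of the product.
- The remainder has value $m\in J$. Then $|N|$ blocks were removed on each side. Replace the remainder by the symbol $m$. Lemma 1 shows that $\psi$ is constant on the product.

This proves the claim. Any language recognized by $\psi$ is therefore $\bigcup_{z\in F}L(z)$ for a finite $F\subseteq Z$. It is separated by $\sum_{z\in F}U_\varphi(x,z)-\frac12$. □

Theorems 2 and 3 together give the characterization.

**Corollary 2.** *For a family $\mathcal L$ of languages over $\Sigma$, the following are equivalent:*

1. *one unambiguous transducer with finite images separates every member of $\mathcal L$;*
2. *one finite range rational kernel separates every member of $\mathcal L$;*
3. *one featurewise finite transducer separates every member of $\mathcal L$;*
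4. *$\mathcal L\subseteq\mathrm{UPol}(\varphi)$ for some morphism $\varphi$ onto a finite monoid.*

## 4 Margin Guarantees

This section relates these results to learning. For a featurewise finite transducer, the sum in (1) takes finitely many values. After a small change of $b$, the margin is thus positive, as in [4, Proposition 1]. Margin bounds also require a bounded kernel, and support vector machines return kernel expansions. Rescaling the features meets both requirements.

### 4.1 A Bounded Kernel

Choose a rational $\lambda>0$ with $\lambda^2(|M|+|\Sigma|)\le\frac12$. The transducer $\lambda^{|z|}U_\varphi(x,z)$ is featurewise finite, though in general it does not have finite range. Let $K_\varphi$ be its kernel.

**Theorem 4.** *We have $K_\varphi(x,x)\le2$ for all $x$. A language belongs to $\mathrm{UPol}(\varphi)$ if and only if it has the form*
$$\Big\{x:\sum_{i=1}^m\alpha_iK_\varphi(x_i,x)+b>0\Big\}.$$
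*The expansion can be chosen to have positive margin over all of $\Sigma^*$.*

*Proof.* The feature vector $\Phi(x)$ satisfies $\|\Phi(x)\|^2\le\sum_z\lambda^{2|z|}\le2$. Every expansion has the form (1) for $U_\varphi$, so it defines a language of $\mathrm{UPol}(\varphi)$.

Conversely, let $L\in\mathrm{UPol}(\varphi)$. The proof of Theorem 3 gives a finitely supported $w$ such that $\langle w,\Phi(x)\rangle$ is at least 1 on $L$ and is 0 elsewhere. Projecting $w$ onto the closed span of $\Phi(\Sigma^*)$ in $\ell^2$ preserves these values. Approximate the projection within $\frac14$ by a finite combination $\sum_i\alpha_i\Phi(x_i)$ with rational coefficients. Each value changes by at most $\sqrt2/4<\frac12$, so $b=-\frac12$ works. □

### 4.2 Example of a Positive Margin beyond Finite Range

Boundedness and positive margin together do not imply the conditions of Corollary 2. For $x=a^{n_1}b\cdots a^{n_r}b$ with $r\geq1$, set
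$$T(x,a^{n_1})=\prod_{i<r}\big(1-(2^{-n_i}-2^{-n_{i+1}})^2\big),$$
and let all other values be zero. The products over odd $i$ and over even $i$ are rational series in $x$. So is their pointwise product, and thus $T$ is a weighted transducer. Its kernel is bounded by 1.

The feature $a^n$ equals 1 on $(a^nb)^+$ and is at most $1-4^{-n-1}$ elsewhere. So every language $(a^nb)^+$ is separated with positive margin.

No class $\mathrm{UPol}(\varphi)$ contains all these languages. Choose $n\ne n'$ with $\varphi(a^n)=\varphi(a^{n'})$. For a suitable $j\geq1$, any given LI-extension identifies $(a^nb)^j$ with $(a^nb)^j(a^{n'}b)^j(a^nb)^j$.

## 5 Algorithm for Disambiguation up to a Change of Features

This section shows how to recognize featurewise finite transducers and how to factor them through unambiguous ones. Throughout, $(\alpha,\mu,\beta)$ is reduced and $\varphi=\mu_1$.

### 5.1 Deciding Featurewise Finiteness

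Finite range is undecidable, by the usual reduction from Post's correspondence problem. Given two nonerasing morphisms, consider the transducer that reads $x_1\#\cdots x_r\#$, with nonempty $x_i$, copies the separators, and applies either morphism to each block. If the instance has no solution, this transducer is unambiguous. Otherwise it takes the value $2^r$ for every $r$.

Featurewise finiteness behaves differently, because certain limits of rational matrices are rational. Say that a sequence of matrices *converges* if it is eventually constant modulo each $\equiv_k$.

**Lemma 5.** *Let $X\in R^{n\times n}$ have an idempotent constant term $e$. Define*
$$B=(1-X+e)^{-1},\qquad \omega(X)=Be\,(eB^2e+1-e)^{-1}\,eB .$$
*Then $\omega(X)$ is rational and has constant term $e$. If the powers of $X$ converge, their limit is $\omega(X)$.*

*Proof.* Both inverted matrices have constant term 1, which gives the first assertion.

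Let $\omega$ be the limit. It is idempotent, has constant term $e$, and satisfies $X\omega=\omega X=\omega$. The matrix $G=e\omega e+1-e$ is invertible and commutes with $e$. We have
$$(1-X+e)\,\omega eG^{-1}=e\omega eG^{-1}=e,$$
so $Be=\omega eG^{-1}$. Symmetrically, $eB=G^{-1}e\omega$. It follows that $eB^2e+1-e=G^{-1}$, and hence $\omega(X)=\omega eG^{-1}e\omega$.

This matrix is idempotent and is unchanged by multiplication by $\omega$ on either side. Therefore $\omega-\omega(X)$ is an idempotent with constant term zero, so it vanishes. □

For each idempotent $e\in M_1$, choose any $v_e\in\varphi^{-1}(e)$ and put $\omega_e=\omega(\mu(v_e))$.

**Theorem 5.** *$T$ is featurewise finite if and only if $M_1$ is finite and every idempotent $e\in M_1$ satisfies*
$$\omega_e^2=\omega_e\quad\text{and}\quad\omega_e\,\mu(x)\,\omega_e=\omega_e\ \text{ for all }x\in\varphi^{-1}(e).\tag{4}$$
*These conditions are decidable. When they hold, $\omega_e=\lim_j\mu(v_e)^j$.*

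*Proof.* Suppose $T$ is featurewise finite. Let $s=\mu_k(v_e)$, and let $s^i$ be its idempotent power. By Lemma 4, $s^iss^i=s^i$, that is, $s^{i+1}=s^i$. So the powers of $\mu(v_e)$ converge, and their limit is $\omega_e$ by Lemma 5. The class of $\omega_e$ in $M_k$ is an idempotent with constant term $e$. By Lemma 4, (4) holds modulo every $\equiv_k$, so it holds exactly.

Conversely, assume the conditions and fix $k$. Let $s=\mu(x)$ have an idempotent constant term $e$, and write $\omega=\omega_e$. By (4), $\omega s^j(s-1)\omega=0$ for all $j\ge0$. Induction on $j$ gives
$$(s-\omega)^j(s-1)\omega=s^j(s-1)\omega .$$
Since $(s-\omega)^k\equiv_k0$, we obtain $s^k(s-1)\omega\equiv_k0$. Expanding $(s-\omega)^k$ also shows that $s^k$ is congruent to a signed sum of products, each beginning with some $s^i\omega$. Hence $s^k(s-1)s^k\equiv_k0$, that is, $s^{2k+1}\equiv_ks^{2k}$.

Since $M_1$ is finite, every element of $M_k$ has a power with idempotent constant term. So every element of $M_k$ has finitely many distinct powers. A finitely generated monoid of matrices over a field with this property is finite [10]. This applies to $M_k$, which lies in a finite-dimensional algebra. By Lemma 4, $T$ is featurewise finite.

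Finiteness of $M_1$ is decidable [7, 9]. The first identity in (4) is an equality of rational series. For the second, consider $x\mapsto\omega_e\mu(x)\omega_e-\omega_e$, restricted to the regular language $\varphi^{-1}(e)$. Each entry is a weighted transducer, and the remark after Lemma 3 tests whether it is zero. □

### 5.2 Factorization

We use an unambiguous form of Simon's factorization forest theorem, due to Gastin and Krishna. A rational expression is *unambiguous* if its unions are disjoint and its products and iterations factor strings uniquely.

**Theorem 6 ([5]).** *Let $\varphi$ be a morphism to a finite monoid. For each $m\in\varphi(\Sigma^+)$, one can construct an unambiguous expression $E_m$ for $\varphi^{-1}(m)\setminus\{\epsilon\}$, built from letters by union, product, and $F\mapsto F^+$, with the following properties. The language of each subexpression is mapped by $\varphi$ to a single element, called its value. The value of $F$ is idempotent whenever $F^+$ is a subexpression.*

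**Theorem 7.** *A weighted transducer $T$ is featurewise finite if and only if*
$$T=U\circ S,$$
*where $U$ is an unambiguous transducer with finite images and $S$ is a weighted transducer with finite preimages. Both can be computed from $T$.*

When $T$ has a single feature, this is Schützenberger's finite image theorem.

*Proof.* If $T=U\circ S$, each feature of $T$ is a finite linear combination of binary features. So $T$ is featurewise finite. We prove the converse in three steps.

*Construction of $U$.* Take the expressions $E_m$ for $\varphi=\mu_1$, treating different occurrences of a subexpression as distinct. Let $\Theta$ consist of $\Sigma$ and one *gap symbol* $g_F$ for each subexpression $F^+$. Define regular sets of patterns over $\Theta$ by
$$Z_a=\{a\},\quad Z_{F\cup G}=Z_F\cup Z_G,\quad Z_{FG}=Z_FZ_G,\quad Z_{F^+}=Z_F^+\ \cup\ Z_F^+\,g_F\,Z_F^* .$$
Put $Z=\{\epsilon\}\cup\bigcup_mZ_{E_m}$.

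Identify languages with their characteristic series. Let $h$ be the morphism from $\Theta^*$ to series over $\Sigma^*$ given by $h(a)=a$ and $h(g_F)=L(F)^*$. By induction and unambiguity of $E$, for each $y\in Z_E$ the series $h(y)$ is the characteristic series of a subset of $L(E)$. Induction also gives a constant $c$ such that $|y|\le c|y|_\Sigma$ for all patterns, where $|y|_\Sigma$ counts the letters from $\Sigma$.

Let $U$ follow a deterministic automaton for $Z$ on its output. It copies letters, and it emits $g_F$ after reading a string accepted by a deterministic automaton for $L(F)^*$. For $y\in Z$, the number of accepting paths labeled $(x,y)$ is the coefficient of $x$ in $h(y)$. Thus $U$ is unambiguous. It has finite images, since $|y|\le c|x|$ on such paths.

*Construction of $S$.* Append a diagonal entry 1 to every $\mu(a)$ and every $\omega_e$, and append a zero to $\alpha$ and $\beta$. This changes neither $T$ nor, up to isomorphism, the monoids $M_k$.

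Let $\Gamma$ be the monoid generated by these matrices, and $\Gamma_m$ the set of its elements with constant term $m$. By Theorem 5, the class of each element of $\Gamma$ modulo $\equiv_k$ lies in $M_k$. Let $\mathcal A$ be the ring of integer combinations of $\Gamma$. The appended entry defines a ring morphism $\sigma:\mathcal A\to\mathbb Z$ that equals 1 on $\Gamma$.

We define series $V_E$ over $\Theta^*$ with coefficients in $\mathcal A$. Set
$$V_a=\mu(a)\,a,\qquad V_{F\cup G}=V_F+V_G,\qquad V_{FG}=V_FV_G .$$
For $F^+$, let $e$ be the value of $F$. Write $\omega=\omega_e$, $V=V_F$, $Y=\sigma(V)$, and $V^*=\sum_{i\ge0}V^i$. Set
$$P=V^*(1-Y)\omega,\qquad Q=\omega(1-Y)V^*,\qquad D=V^*-PV^*,$$
$$V_{F^+}=V\,(P\,g_F\,Q+D).\tag{5}$$
Informally, $P$ records the dependence on the first blocks of the input, $Q$ records the dependence on the last blocks, and $D$ corrects for inputs with few blocks.

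By induction, $V_E$ is supported in $Z_E$, and its coefficients are integer combinations of $\Gamma_m$, where $m$ is the value of $E$.

The series whose support satisfies some bound $|y|\le c'(|y|_\Sigma+1)$ form a ring, which contains all the series above. On this ring, $h$ extends linearly to a ring morphism, because all the sums involved are locally finite. We claim that
$$h(V_E)=\sum_{x\in L(E)}\mu(x)\,x.\tag{6}$$
Only the case (5) needs an argument. Let $X=h(V)$ and $L=L(F)$, so that $h(Y)=\sigma(X)=L$ by induction. Integer series commute with $\omega$, and $\omega^2=\omega$. Hence
$$h(Pg_FQ)=X^*(1-L)\,\omega\,L^*\,\omega\,(1-L)X^*=X^*(1-L)\,\omega X^*=h(PV^*).$$
So $h(V_{F^+})=XX^*$, which proves (6).

Let $S(y,z)$ be the coefficient of $z$ in $\alpha C_y\beta$, where $C_y$ is the coefficient of $y$ in $1+\sum_mV_{E_m}$. This last series is built from matrices over $R$ by sums, products, and stars of series without constant term. By the Kleene–Schützenberger theorem [2], $y\mapsto\alpha C_y\beta$ has a computable representation over $R$. So $S$ is a weighted transducer, and (6) gives $T=U\circ S$.

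*Finite preimages.* Fix $k\ge1$, and write $\equiv$ for coefficientwise congruence modulo $\equiv_k$. It suffices to show that each $V_E$ is congruent to a polynomial. Again only (5) needs an argument. By induction, $V$ is congruent to a polynomial, and hence so is $Y$.

Let $r=|M_k|+1$. Suppose $p$ and $q$ are products of at least $r$ elements of $\Gamma_e$, and $t\in\Gamma_e$. Then $ptq\equiv pq$: if $s$ is the last factor of $p$, apply Lemma 1 to $st$ and $s$. Since $\omega=\omega^r$, linearity yields, for $i\ge0$ and $j\ge r$,
$$V^j(V-Y)\omega\equiv0,\qquad \omega V^iV^j\equiv\omega Y^iV^j,\qquad V^r\omega V^j\equiv V^{r+j}.\tag{7}$$

Write $P=\sum_{i\ge0}P_i$, where $P_0=\omega$ and $P_i=V^{i-1}(V-Y)\omega$ for $i\geq1$. By (7), $P_i\equiv0$ for $i>r$. So $P$ is congruent to a polynomial. The same holds for $Q$ by symmetry.

Next, $D=\sum_{j\ge0}D_j$, where $D_j=V^j-\sum_{i\le j}P_iV^{j-i}$. The sum $\sum_{i\le r}P_iY^{r-i}$ telescopes to $V^r\omega$. For $j\ge2r$, (7) therefore gives
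$$\sum_{i\le j}P_iV^{j-i}\ \equiv\ \sum_{i\le r}P_iY^{r-i}\,V^{j-r}\ =\ V^r\omega V^{j-r}\ \equiv\ V^j .$$
So $D_j\equiv0$ for $j\ge2r$. Thus $D$, and with it $V_{F^+}$, is congruent to a polynomial. □

The whole procedure is summarized below.

```
FACTORIZE(T)
1  (α, μ, β) ← reduced representation of T          ▷ Lemma 3
2  if M₁ is infinite then reject
3  for each idempotent e ∈ M₁
4      do compute ω_e                               ▷ Lemma 5
5         if (4) fails then reject
6  construct the expressions E_m                    ▷ Theorem 6
7  return (U, S)                                    ▷ Theorem 7
```

### 5.3 Application to Two-Variable Logic

The features of $U$ inspect only the first and last blocks of each iteration in a parse. Once the parse is written out, two variables suffice to do this.

**Theorem 8.** *A family $\mathcal L$ of languages over $\Sigma$ is linearly separable by one finite range rational kernel if and only if there is a total rational function $\tau:\Sigma^*\to\Lambda^*$ such that every member of $\mathcal L$ is $\tau^{-1}(L')$ for some $L'\in\mathrm{FO}^2$.*

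*Proof.* A total rational function is realized by a transducer with exactly one accepting path per input [13]. Composing it with $U_{\mathrm{alph}}$ gives the binary-valued transducer $U_{\mathrm{alph}}(\tau(x),z)$, which has finite images. By Theorem 3, it separates $\tau^{-1}(L')$ for every $L'\in\mathrm{FO}^2$.

Conversely, let $T$ have finite range and separate $\mathcal L$. Factor it as in Theorem 7. Every member of $\mathcal L$ is then a finite Boolean combination of languages $h(y)$ with $y\in Z$.

For $x\ne\epsilon$, let $\tau(x)$ be the unique parse of $x$ by $E_{\varphi(x)}$, written with brackets $[_E$ and $]_E$ around each factor matched by a subexpression $E$. Let $\tau(\epsilon)=\epsilon$. Adding these outputs to the expressions shows that $\tau$ is rational.

To each $y\in Z_E$ we associate a product $H_E(y)$, following one derivation of $y$. Write the brackets of every subexpression used in the derivation. Replace each $g_F$ by $\Lambda_F^*$, where $\Lambda_F$ consists of $\Sigma$ and the brackets of $F$ and its subexpressions. For example, if $E=F^+$ and $y=y_1\cdots y_i\,g_F\,y'_1\cdots y'_j$, then
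$$H_E(y)=[_E\ H_F(y_1)\cdots H_F(y_i)\ \Lambda_F^*\ H_F(y'_1)\cdots H_F(y'_j)\ ]_E .$$

A string in any $H_F(\cdot)$ contains the brackets of $F$ only at its two ends. In any factorization along $H_E(y)$, the boundaries of the factors $H_F(\cdot)$ are therefore forced, from the left before the gap and from the right after it. Two facts follow by induction on $E$:

- $H_E(y)$ is an unambiguous product of the form in Theorem 1(2), with $\emptyset^*$ between adjacent letters.
- The parse of $x\in L(E)$ belongs to $H_E(y)$ if and only if $x\in h(y)$.

The outermost brackets of $\tau(x)$ identify $\varphi(x)$. So $h(y)=\tau^{-1}(H_{E_m}(y))$ for $y\in Z_{E_m}$, and $h(\epsilon)=\tau^{-1}(\emptyset^*)$. These are inverse images of $\mathrm{FO}^2$ languages, and $\mathrm{FO}^2$ is closed under Boolean operations. □

## 6 Conclusion

Finite range rational kernels have exactly the expressive power of two-variable logic applied after one rational function. Negative weights and multiple paths add nothing to this power, since an unambiguous transducer can always separate the same languages. Featurewise finiteness is the precise condition for disambiguation up to a change of features. It keeps the positive margin of finite range kernels and, unlike finite range, it is decidable.

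We have not bounded the cost of the algorithm or the size of the resulting margins. Section 4.2 shows that bounded rational kernels separate strictly more families with positive margin, and we leave their characterization open.
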